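# The Query Complexity of Forecasting Random Unitary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Engelhardt showed that predicting one time step of a Haar random unitary $U$ in dimension $d$ takes nearly $d^2$ queries. We determine, up to logarithmic factors, how far this bound improves when the learner must predict every power $U^s$ up to a horizon $t$. For any fixed average fidelity in $(0,1)$ and large $d$ and $t$, we prove that $\Omega(d^2\log t+dt)$ queries are necessary and that $O(d^2\log^{3+o(1)}t+dt)$ suffice. Optimal process tomography guarantees only $O(d^2t)$. Forecasting to the Heisenberg time $t=d$ is therefore strictly harder than predicting one step, but only by a factor polynomial in the entropy $\log d$. The lower bound allows inverse and controlled queries and a quantum memory. The algorithm uses forward queries only, and we do not bound its running time. It applies to any unitary, with a query cost equal to a known upper bound on the time-integrated spectral form factor multiplied by $\mathrm{polylog}\,t$.

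## 1 Introduction

A common toy model of a black hole with entropy $S$ takes one step of time evolution to be a Haar random unitary $U$ in dimension $d=e^S$. Yang and Engelhardt [1] treat an observer as a learning algorithm. It queries $U$, loses access to it, and must then evolve a random state. They prove that $o(d^2/\log^2d)$ queries leave the average fidelity bounded away from one. For a single step little room remains, since $O(d^2)$ queries suffice [3, 4].

A model of the dynamics should also predict the distant future. Suppose that the observer is asked for $U^s|\psi\rangle$ at some time $s\le t$. How much does the hardness grow with $t$?

An error $\delta$ in $U$ can become an error $t\delta$ in $U^t$. Learning $U$ to accuracy $1/t$ in operator norm costs $\Theta(d^2t)$ queries [4]. At the Heisenberg time $t\approx d$, when individual levels are resolved, this suggests a cost of $d^3$. We show that the cost does grow with $t$, but only polylogarithmically until the Heisenberg time.

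Let $Q_\varepsilon(d,t)$ be the least number of queries giving Haar-averaged entanglement fidelity at least $1-\varepsilon$ at each time $s\le t$. Section 3.1 gives the formal definition.

**Theorem 1 (Forecasting Haar Random Unitaries).** Fix $\varepsilon\in(0,1)$. There are constants $c,C>0$, depending only on $\varepsilon$, such that for all $d,t\ge C$,
$$c\,(d^2\log t+dt)\ \le\ Q_\varepsilon(d,t)\ \le\ C\left(d^2\log^3t\,(\log\log t)^2+dt\right).$$
The lower bound allows adaptive queries to $U$, $U^\dagger$ and their controlled versions, and an unlimited quantum memory. The upper bound uses only uncontrolled queries to $U$.

In particular, $Q_\varepsilon(d,t)=\Theta(dt)$ once $t\ge d\log^4d$. At shorter horizons we do not determine the exponent of the logarithm, which lies between $1$ and $3$.

The algorithm does not need random eigenvectors. Its cost depends on the time-integrated spectral form factor
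$$K_t(U)=\sum_{|s|<t}\Big(1-\frac{|s|}t\Big)\,|\mathrm{Tr}\,U^s|^2 .$$

**Theorem 2 (Forecasting General Unitaries).** Fix $\varepsilon\in(0,1)$. Given $K$ and $t\ge16$, an algorithm making $O_\varepsilon\big(K\log^3t\,(\log\log t)^2\big)$ uncontrolled queries to $U$ outputs a classical description of a unitary $V$. For every $U$ with $K_t(U)\le K$,
$$\mathbb E\ \min_{1\le s\le t}\ \big|\tfrac1d\mathrm{Tr}(V^{-s}U^s)\big|^2\ \ge\ 1-\varepsilon .$$

The form factor is largest at the identity, where $K_t=d^2t$. For Haar random $U$ its mean is at most $d^2+dt$. The rapid decay of the form factor thus works in the observer's favor.

Our bounds also give the cost of finding the energy eigenstates. If $U$ has distinct eigenvalues and eigenvectors $u_j$, define the *quality* of an orthonormal basis $(v_i)$ as $\frac1d\sum_{i,j}|\langle v_i|u_j\rangle|^4$. It equals one exactly when $(v_i)$ is an eigenbasis.

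**Corollary 3 (Learning the Eigenbasis).** Fix $\varepsilon\in(0,\frac14]$. For Haar random $U$, outputting a basis of expected quality at least $1-\varepsilon$ requires $\Omega(d^2\log d)$ queries, and $O(d^2\log^3d\,(\log\log d)^2)$ suffice.

As in Theorem 1 of [1], we count queries and leave all other computation unrestricted. The query counts are exponential in $S$, and we make no claim about pseudorandom unitaries.

**Organization.** Section 1.1 discusses earlier work, Section 2 explains the ideas, and Section 3 fixes the model. Section 4 proves the lower bounds. Section 5 gives the algorithm and completes the three results above.

### 1.1 Relation to Prior Work in Learning Theory

**Learning one step.** Optimal storage and retrieval of a unitary was studied by Bisio et al. [2] and by Yang, Renner and Chiribella [3]. Haah, Kothari, O'Donnell and Tang [4] proved that diamond-norm error $\delta$ costs $\Theta(d^2/\delta)$ queries. Zhao et al. [5] give average-case bounds. At small constant error, these works place our problem between $\Omega(d^2)$ and $O(d^2t)$. We know of no earlier $\Omega(d^2\log t)$ bound, and of no algorithm with polylogarithmic dependence on the horizon for $t\le d$.

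**Long times.** Ref. [6] studies the opposite direction, inferring a Hamiltonian from evolution over a long time. Ref. [7] forecasts local dynamics from shorter simulations. Our target is the entire evolution operator, with no locality assumption.

**Techniques.** Our lower bound is a variant of the van Trees inequality [8]. The step that makes the memory classical is the pretty-good-recovery argument of Barnum and Knill [9], which we reprove in the form needed. The algorithm borrows spectral bisection from numerical linear algebra (see [10]), variable-time phase estimation from Ambainis [11], and the use of an eigenvector as a phase reference from Kitaev [12]. Geometrically increasing evolution times also appear in [4]. The additional ingredients are a resolvent truncation of the van Trees argument (Lemma 4.3) and a bisection step under which earlier errors are not amplified (Lemma 5.3).

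## 2 Technical Overview

This section is heuristic. Perturb the entry of $U$ joining two eigenvectors whose phases differ by $\Delta$. The effect on $U^t$ is amplified by about $\min(t,1/\Delta)$. Only entries between nearby levels therefore need high precision.

**The algorithm.** Cut the circle into $2^k$ equal arcs, and suppose that their spectral subspaces are known. Splitting each subspace in two involves about $2^k(d/2^k)^2$ parameters in total. An experiment that resolves the two halves of an arc takes about $2^k$ queries. Each of the $\log t$ scales thus costs about $d^2$.

The subspaces are known only approximately, and amplifying their error by a constant at each scale would lose a power of $t$. We measure progress by the trace norms of products of true and estimated projectors. This quantity can always be preserved under bisection, so errors only add.

**The lower bound.** The van Trees method needs a vector field that is small when the forecast is good but has large divergence. We obtain one by applying Fejér's bounded trigonometric polynomial $\sum_{0<|k|<s}z^k/k$, with $z$ acting as conjugation by $U$, to the forecast error. The divergence sees only half of the coefficients, and has size $d^2\log s$.

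The usual argument would now bound the Fisher information. After $T$ queries this can be of order $T^2$, which loses a factor $\sqrt d$. We instead bound the *trace norm* of the matrix of derivative operators by $T+2d^2$, and remove its few large eigenvalues with a resolvent.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. An unmarked norm is a Hilbert space norm, usually that of $L^2$. Integrals over $\mathrm U(d)$ use Haar probability measure, and logarithms are natural. We write $U=\sum_je^{i\theta_j}|u_j\rangle\langle u_j|$, and measure distances between phases on the circle.

### 3.1 Learning Model

A learner makes at most $T$ queries. Deferring its measurements, we may assume that it ends with a pure memory state $\Psi(U)\in\mathcal M$. For all the query types in Theorem 1, the coordinates of $\Psi$ lie in $\mathcal P_T$, the space of polynomials of degree at most $T$ in the entries of $U$ and $\bar U$.

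The learner then receives a time $s$ and an input state. It applies a channel that may depend on $s$ but not on $U$. Let $W:\mathbb C^d\otimes\mathcal M\to\mathbb C^d\otimes\mathcal E$ be a Stinespring isometry of this channel. The average entanglement fidelity is
$$F_s=\int\Big\|\tfrac1d\mathrm{Tr}_{\mathbb C^d}\big(U^{-s}W\big)\,\Psi(U)\Big\|^2dU .$$
The fidelity on Haar random input states, used in [1], equals $(dF_s+1)/(d+1)$. We define $Q_\varepsilon(d,t)$ as the least $T$ for which some learner has $F_s\ge1-\varepsilon$ for all $1\le s\le t$.

### 3.2 Known Results

**Proposition 3.1 (Haar Eigenvalues; see [14]).** A Haar unitary can be sampled by choosing a Haar random eigenbasis and, independently, eigenvalues $z\in\mathbb T^d$ with density $|\Delta(z)|^2/d!$, where $\Delta$ is the Vandermonde determinant. The two-point correlation function of the eigenphases is at most $(d/2\pi)^2$. For $n\ge1$, $\mathbb E|\mathrm{Tr}\,U^n|^2=\min(n,d)$.

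**Proposition 3.2 (Jucys–Murphy Elements; see [15]).** On $(\mathbb C^d)^{\otimes(p+1)}$, the eigenvalues of $\sum_{r=1}^p\mathrm{SWAP}_{0r}$ are contents of boxes in Young diagrams with at most $d$ rows. In particular they exceed $-d$.

**Proposition 3.3 (Phase Estimation [12, 16]).** With $O(\gamma^{-1}\log(1/\beta))$ queries to controlled-$U$, one can estimate the phase of an input eigenvector to within $\gamma$, with failure probability at most $\beta\le\frac12$. All Kraus operators of the procedure are functions of $U$.

**Proposition 3.4 (State Tomography [13]).** From $n\ge0$ copies of a state $\rho$ on $\mathbb C^r$, one can produce a classical description of a state $\hat\rho$ with
$$\mathbb E\big[1-\|\rho^{1/2}\hat\rho^{1/2}\|_1^2\big]\le r^2/(n+1).$$

The last statement combines the random purification channel [13, Theorem 1.1] with Hayashi's pure-state estimator, whose mean fidelity in dimension $r^2$ is $(n+1)/(n+r^2)$.

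## 4 Hardness of Forecasting Random Unitaries

Throughout this section, $N=T+2d^2$.

**Theorem 4 (Hardness of Forecasting).** Every $T$-query learner satisfies the following bounds.

(a) If $2\le s\le d^{1/3}$ and $F_s^2\ge30\,d^{-1/3}$, then
$$N\sqrt{1-F_s}\ \ge\ \frac{F_s^3}{4000}\,d^2\log s .$$

(b) For every $s\ge1$,
$$F_s\le\frac1d+\sqrt{\frac{8N}{ds}} .$$

This implies the lower bound in Theorem 1. Apply (a) at $s=\min(t,\lfloor d^{1/3}\rfloor)$ and (b) at $s=t$. If $t\le d^2$, the first choice has $\log s=\Omega(\log t)$. If $t>d^2$, then $dt\ge d^2\sqrt t\ge d^2\log t$. In both cases $N=\Omega_\varepsilon(d^2\log t+dt)$, and the term $2d^2$ is absorbed once $t$ is large.

### 4.1 Proof of Theorem 4

Part (a) uses three lemmas. The first replaces the memory by a classical guess $V$.

**Lemma 4.1.** There are polynomials $f_V\in\mathcal P_T$, indexed by $V\in\mathrm U(d)$, such that $\int|f_V(U)|^2dV=1$ for every $U$ and
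$$\varphi:=\iint|f_V(U)|^2\,\big|\tfrac1d\mathrm{Tr}(U^{-s}V^s)\big|^2\,dU\,dV\ \ge\ F_s^2 .$$

*Proof.* Restrict $\mathcal M$ to the finite-dimensional span of the vectors $\Psi(U)$. Then $\sigma=\int|\Psi(U)\rangle\langle\Psi(U)|\,dU$ is invertible. The functions $f_V(U)=\langle\Psi(V)|\sigma^{-1/2}|\Psi(U)\rangle$ have the required normalization.

Write $W=\sum|i\rangle\langle j|\otimes W_{ij}$, and define a linear map by $\mathsf L(|i,j\rangle\otimes m)=W_{ij}m$. Set
$$a_U=\sum_{i,j}\overline{(U^s)_{ij}}\,|i,j\rangle\otimes\Psi(U),\qquad \Omega=\int|a_U\rangle\langle a_U|\,dU,\qquad \Sigma=\mathbb 1\otimes\mathbb 1\otimes\sigma .$$
By Cauchy–Schwarz,
$$d^2F_s=\mathrm{Tr}(\Omega\,\mathsf L^\dagger\mathsf L)\le\|\Sigma^{-1/4}\Omega\Sigma^{-1/4}\|_2\ \|\mathsf L\Sigma^{1/2}\mathsf L^\dagger\|_2 .$$
The first factor equals $d\sqrt\varphi$. The operator in the second factor is $\mathrm{Tr}_{\mathbb C^d}[W(\mathbb 1\otimes\sigma^{1/2})W^\dagger]$. Its Hilbert–Schmidt norm is at most $\sqrt d\,\|\mathbb 1\otimes\sigma^{1/2}\|_2=d$. ∎

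For anti-Hermitian $X$, let $D_Xf(U)=\frac{d}{d\tau}f(Ue^{\tau X})|_{\tau=0}$, and extend complex linearly in $X$. Then $D_XU=UX$ and $D_XU^{-1}=-XU^{-1}$, and the formal adjoint of $D_X$ is $D_{X^\dagger}$. Hence
$$\mathsf D=\sum_{i,j}|i\rangle\langle j|\otimes D_{|j\rangle\langle i|}$$
is self-adjoint on the finite-dimensional space $\mathbb C^d\otimes\mathcal P_T$.

**Lemma 4.2.** As an operator on $\mathcal P_T$, $\ \mathrm{Tr}_{\mathbb C^d}|\mathsf D|\le N$.

*Proof.* Decompose $\mathcal P_T$ into orthogonal irreducible subspaces $\mathcal V$ under right translation. The operator $\mathsf D$ preserves each $\mathbb C^d\otimes\mathcal V$ and commutes with the diagonal group action. By Schur's lemma, $\mathrm{Tr}_{\mathbb C^d}|\mathsf D|$ is a scalar on $\mathcal V$.

Each $\mathcal V$ embeds in $(\mathbb C^d)^{\otimes p}\otimes(\overline{\mathbb C^d})^{\otimes q}$ for some $p+q\le T$. On this space $\mathsf D=\mathsf D_+-\mathsf D_-$, where $\mathsf D_+$ is a sum of $p$ swaps and $\mathsf D_-$ is a sum of $q$ positive operators $\sum_{i,j}|ii\rangle\langle jj|$. Each summand has partial trace $\mathbb 1$.

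By Proposition 3.2, $\mathsf D=(\mathsf D_++d)-(\mathsf D_-+d)$ is a difference of positive operators. Its trace norm on $\mathbb C^d\otimes\mathcal V$ is therefore at most $(p+q+2d^2)\dim\mathcal V$. ∎

For a $C^1$ map $B:\mathrm U(d)\to\mathbb C^{d\times d}$, define a form on pairs of matrices by
$$\Gamma_U(y,x)=\sum_{a,b,i,j}\overline{y_{ia}}\ \big(D_{|j\rangle\langle i|}B(U)\big)_{ba}\ x_{jb},\qquad \operatorname{div}B(U)=\Gamma_U(\mathbb 1,\mathbb 1).$$
Two kinds of term will occur in $D_XB$. Their contributions to $\Gamma_U(y,x)$ are
$$AXC\ \longmapsto\ \mathrm{Tr}(Ax)\,\mathrm{Tr}(y^\dagger C),\qquad\quad \mathrm{Tr}(YX)\,Z\ \longmapsto\ \mathrm{Tr}(y^\dagger YxZ).\tag{1}$$

**Lemma 4.3 (Truncated van Trees Inequality).** Suppose that $|\Gamma_U(y,x)|\le\Lambda d\,\|y\|_2\|x\|_2$ for all $U,x,y$. Then for $f\in\mathcal P_T$ and $0<\delta\le1$,
$$\Big|\int|f|^2\operatorname{div}B\Big|\le3\delta\Lambda d^2\|f\|^2+\frac N\delta\,\|f\|\Big(\frac1d\int|f|^2\|B\|_2^2\Big)^{1/2}.$$

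*Proof.* Put $m=N/(2\delta^2d)$ and $z=im$. Define
$$\xi^b=(1-\mathsf D/z)^{-1}(e_b\otimes f),\qquad\zeta^a=(1-\mathsf D/\bar z)^{-1}(e_a\otimes f).$$
Let $x$ and $y$ be the matrix-valued functions with columns $\xi^b-e_b\otimes f$ and $\zeta^a-e_a\otimes f$. For real $\lambda$,
$$\big|(1-\lambda/z)^{-1}-1\big|^2=\frac{\lambda^2}{\lambda^2+m^2}\le\frac{|\lambda|}{2m},$$
and the same holds for $\bar z$. Lemma 4.2 therefore gives
$$\int\|x\|_2^2\le\delta^2d\,\|f\|^2,\qquad\int\|y\|_2^2\le\delta^2d\,\|f\|^2.\tag{2}$$

We have $\mathsf D\xi^b=z(\xi^b-e_b\otimes f)$ and $\mathsf D\zeta^a=\bar z(\zeta^a-e_a\otimes f)$. For a scalar $C^1$ function $h$, the product rule and integration by parts give
$$\sum_{i,j}\int\overline{\zeta^a_i}\,(D_{|j\rangle\langle i|}h)\,\xi^b_j=\langle\mathsf D\zeta^a,h\xi^b\rangle-\langle\zeta^a,h\mathsf D\xi^b\rangle=z\int h\,\big(\overline{y_{ba}}f-\bar fx_{ab}\big).$$
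Take $h=B_{ba}$ and sum over $a$ and $b$:
$$\int\Gamma_U(f\mathbb 1+y,\ f\mathbb 1+x)=z\int\big(f\,\mathrm{Tr}(y^\dagger B)-\bar f\,\mathrm{Tr}(Bx)\big).$$

By (2), the left side differs from $\int|f|^2\operatorname{div}B$ by at most $(2\delta+\delta^2)\Lambda d^2\|f\|^2$. The right side has modulus at most $2m\delta\sqrt d\,\|f\|\,(\int|f|^2\|B\|_2^2)^{1/2}$. Substituting for $m$ proves the lemma. ∎

*Proof of Theorem 4(a).* The hypothesis forces $d\ge30^3$. Let $H=\sum_{k=1}^{s-1}1/k\ge\log s$. Fix $V$ and define
$$R=U^{-s}V^s,\qquad\omega=\tfrac1d\mathrm{Tr}R,\qquad Z=\sum_{0<|k|<s}\frac1k\,U^kRU^{-k},$$
$$\chi=\Big(1-\frac1d\sum_{n=1}^{2s}|\mathrm{Tr}\,U^n|^2\Big)_+^2,\qquad B=\chi\,\bar\omega\,Z .$$
The map $B$ is $C^1$, and it vanishes together with its derivative wherever $\chi=0$. Elsewhere Cauchy–Schwarz gives
$$\sum_{n=1}^{2s}|\mathrm{Tr}\,U^n|\le\sqrt{2sd}.\tag{3}$$
By Proposition 3.1, $\mathbb E(1-\chi)\le6s^2/d\le6d^{-1/3}$.

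**Bounding $B$.** In the eigenbasis of $U$,
$$Z_{jl}=2iR_{jl}\sum_{k=1}^{s-1}\frac{\sin k(\theta_j-\theta_l)}k .$$
These partial sine sums are classically bounded in modulus by $\int_0^\pi\frac{\sin\tau}\tau d\tau<2$, and they vanish for $j=l$. Therefore
$$\|B\|_2^2\le16|\omega|^2\,\|R-\omega\mathbb 1\|_2^2=16d\,|\omega|^2(1-|\omega|^2).\tag{4}$$

**Bounding $\Gamma$.** Let $\epsilon_n(r)$ equal $1$ if $0\le r<n$, equal $-1$ if $n\le r<0$, and vanish otherwise. Then $D_XU^n=\sum_r\epsilon_n(r)U^{n-r}XU^r$, so
$$D_XZ=\sum_{0<|k|<s}\frac1k\Big[-\sum_{r=k-s}^{-1}U^{k-s-r}\,X\,U^rV^sU^{-k}+\sum_r\epsilon_{-k}(r)\,U^{k-s}V^sU^{-k-r}\,X\,U^r\Big].\tag{5}$$

By (3), the Gram matrix of at most $2s$ consecutive powers of $U$ has norm at most $d+2\sqrt{2sd}\le3d$. Over such a range of $n$, every matrix $A$ thus satisfies $\sum_n|\mathrm{Tr}(U^nA)|^2\le3d\|A\|_2^2$. By (1), cyclicity of the trace and Cauchy–Schwarz, each inner sum in (5) contributes at most $3d\|x\|_2\|y\|_2$ to the form. All of (5) contributes at most $12Hd\|x\|_2\|y\|_2$.

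The remaining term of $D_XB$ is $D_X(\chi\bar\omega)\,Z=\mathrm{Tr}(YX)\,Z$ for some matrix $Y$. Using $D_X\mathrm{Tr}\,U^n=n\,\mathrm{Tr}(U^nX)$ and (3),
$$\|Y\|_\infty\le\frac{8s\sqrt{2sd}}d+\frac sd\le13,\qquad\|Z\|_\infty\le2H .$$
This term contributes at most $26H\|x\|_2\|y\|_2$. We may therefore take $\Lambda=13H$.

**Computing the divergence.** A term $AXC$ contributes $\mathrm{Tr}A\,\mathrm{Tr}\,C$ to the divergence. In each term of (5), one of $A$ and $C$ is a pure power of $U$.

Consider first the terms where that power is $U^0$. In the first inner sum, this term contributes $-d^2\omega$ for every $k$. These contributions cancel because $\sum_{0<|k|<s}1/k=0$. In the second inner sum, it occurs exactly when $k<0$, and contributes $d^2\omega$. The total is $-Hd^2\omega$.

By (3), the other terms of (5) total at most $4Hd\sqrt{2sd}$ in modulus. Also $|\mathrm{Tr}(YZ)|\le26Hd$. Hence
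$$\big|\operatorname{div}B+Hd^2\chi|\omega|^2\big|\le9Hd^{5/3}.\tag{6}$$

**Averaging.** Give $(U,V)$ the density $|f_V(U)|^2$ from Lemma 4.1. Its $U$-marginal is Haar, and $\mathbb E|\omega|^2=\varphi\ge30d^{-1/3}$. By (6),
$$|\mathbb E\operatorname{div}B|\ge Hd^2\big(\varphi-15d^{-1/3}\big)\ge Hd^2\varphi/2 .$$
Apply Lemma 4.3 to each $f_V$ and integrate over $V$. Cauchy–Schwarz, (4) and the concavity of $u(1-u)$ give
$$\frac{Hd^2\varphi}2\le39\,\delta Hd^2+\frac{4N}\delta\sqrt{\varphi(1-\varphi)} .$$
With $\delta=\varphi/156$, this becomes $N\sqrt{1-\varphi}\ge Hd^2\varphi^{3/2}/2496$. The claim follows from $\varphi\ge F_s^2$ and $1-\varphi\le2(1-F_s)$. ∎

*Proof of Theorem 4(b).* Condition on the eigenbasis, and let $g(z)=\Delta(z)\Psi(U)/\sqrt{d!}$. This is a unit vector in $L^2(\mathbb T^d;\mathcal M)$. Its Fourier exponents $n\in\mathbb Z^d$ satisfy $\sum_j|n_j|\le T+\binom d2\le N$.

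The conditional fidelity is $\|\frac1d\sum_jz_j^{-s}W_jg\|^2$, where $W_j=\langle u_j|W|u_j\rangle$ is a contraction that does not depend on $z$.

Write $g=g_j+g_j'$, where $g_j$ contains the monomials with $|n_j|<s/2$. Each monomial has at most $2N/s$ exponents of modulus at least $s/2$, so $\sum_j\|g_j'\|^2\le2N/s$.

For $l\ne j$, the functions $z_j^{-s}W_jg_j$ and $z_l^{-s}W_lg_j$ involve disjoint sets of powers of $z_j$, so they are orthogonal. It follows that $|\langle z_j^{-s}W_jg,\ z_l^{-s}W_lg\rangle|\le2\|g_j'\|$. The conditional fidelity is therefore at most
$$\frac1d+\frac2d\sum_j\|g_j'\|\le\frac1d+\sqrt{\frac{8N}{ds}}.\qquad∎$$

## 5 Forecasting by Spectral Bisection

We describe the algorithm with controlled queries and bound its expected cost. Section 5.2 removes both conveniences. For an arc $I$, let $\Pi_I$ be the corresponding spectral projector of $U$.

**Proposition 5.1 (Learning Spectral Projectors).** Let $M=2^L\ge4$, $\kappa\ge d$ and $0<\eta<\frac12$ be given. Suppose that at most $\kappa$ ordered pairs $(j,l)$, including those with $j=l$, satisfy $|\theta_j-\theta_l|\le2\pi/M$. There is an algorithm that outputs a partition of the circle into $M$ equal arcs $I$ and a projective measurement $\{P_I\}$ with
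$$\mathbb E\ \frac1d\sum_I\mathrm{Tr}(\Pi_IP_I)\ge1-\eta .$$
Its expected number of queries to controlled-$U$ is $O\big(\kappa ML^3\eta^{-2}\log^2(L/\eta)\big)$, whether or not the assumption on pairs holds.

### 5.1 Proof of Proposition 5.1

Choose a uniformly random origin on the circle. Starting there, let $\mathcal I_k$ be the partition into $2^k$ equal half-open arcs. Each arc of $\mathcal I_{k-1}$ has two *children* in $\mathcal I_k$.

**Lemma 5.2 (Sorting).** For $k\ge1$ and $\beta\le\frac12$, there is a measurement with outcomes in $\mathcal I_k$ whose Kraus operators are functions of $U$. On any eigenvector, averaged over the origin, it returns the wrong arc with probability $O(\beta)$ and uses $O(2^k\log^2(1/\beta))$ queries in expectation.

*Proof.* Let $h_*=\lceil\log_2(1/\beta)\rceil$. In round $h=1,\dots,h_*$, estimate the phase to within $\gamma_h=2\pi2^{-k-h}$, with failure probability $\beta^2$. Stop if the estimate is farther than $\gamma_h$ from every endpoint, or if $h=h_*$. Return the arc containing the last estimate.

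Continuing past round $h$ requires a failed estimate or a true phase within $2\gamma_h$ of an endpoint. This has probability at most $\beta^2+4\cdot2^{-h}=O(2^{-h})$. Round $h$ costs $O(2^{k+h}\log(1/\beta))$, which gives the expected cost.

A wrong answer requires a failed estimate or a true phase within $\gamma_{h_*}$ of an endpoint. This has probability at most $h_*\beta^2+2\beta=O(\beta)$. ∎

**Lemma 5.3 (Bisection Preserves Overlap).** Let $P$ and $\Pi=\Pi_0+\Pi_1$ be projectors of equal rank, where $\Pi_0$ and $\Pi_1$ are mutually orthogonal projectors. There is a splitting into projectors $P=P_0+P_1$ with $\operatorname{rank}P_a=\operatorname{rank}\Pi_a$ and
$$\|\Pi_0P_0\|_1+\|\Pi_1P_1\|_1\ge\|\Pi P\|_1 .$$

*Proof.* The singular value decomposition gives a partial isometry $G$ with $G^\dagger G=P$, $GG^\dagger=\Pi$ and $\mathrm{Tr}\,G=\|\Pi P\|_1$. Set $P_a=G^\dagger\Pi_aG$. Since $G^\dagger\Pi_a=P_aG^\dagger$,
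$$\|\Pi_aP_a\|_1\ge\operatorname{Re}\mathrm{Tr}(G^\dagger\Pi_aP_a)=\operatorname{Re}\mathrm{Tr}(P_aG^\dagger).$$
Sum over $a$ and use $PG^\dagger=G^\dagger$. ∎

*Proof of Proposition 5.1.* Put $\beta=(c_0\eta/L)^2$ for a sufficiently small absolute constant $c_0$.

**Estimating the ranks.** For $J\in\mathcal I_L$, let $b_J=\operatorname{rank}\Pi_J$. By assumption, $\sum_Jb_J^2\le\kappa$.

Run the level-$L$ sorter on $\lceil d/\beta\rceil$ maximally mixed states, and let $x_J$ be $d$ times the observed frequency of $J$. Conditionally on the origin, write $x_J=b_J+v_J+w_J$, where $v_J$ is the bias and $w_J$ has mean zero. Lemma 5.2 gives $\mathbb E\sum_J|v_J|=O(\beta d)$, and the multinomial variance gives $\mathbb E\sum_Jw_J^2\le\beta d$.

Let $x_J'$ be a nearest integer to $x_J$. If $x_J'\ne b_J$, then $|v_J+w_J|\ge\frac12$ and $|x_J'-b_J|\le2|v_J+w_J|$. Considering which of $|v_J|$ and $|w_J|$ is larger, we get
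$$|x_J'-b_J|\le4|v_J|+16w_J^2 .$$

Among nonnegative integer vectors with $\sum_Jr_J=d$ and $\sum_Jr_J^2\le\kappa$, choose $r$ closest to $x'$ in $\ell_1$. (If there is no such vector, the assumption has failed and we stop.) Since $b$ is a candidate, $\mathbb E\sum_J|r_J-b_J|=O(\beta d)$.

For coarser arcs, define $r_I$ by summation. By Cauchy–Schwarz,
$$\sum_{I\in\mathcal I_k}r_I^2\le2^{L-k}\kappa.\tag{7}$$

For the analysis only, label each eigenvector by its arc in $\mathcal I_L$. Then change $\frac12\sum_J|r_J-b_J|$ labels so that each $J$ is used exactly $r_J$ times. Let $\Pi_I'$ project onto the eigenvectors whose labels lie in $I$. These projectors are nested and have ranks $r_I$.

**Collecting data at one scale.** We construct nested projectors $P_I$ of rank $r_I$, beginning with $\mathbb 1$ at level $0$. Suppose that level $k-1$ is complete. Repeat the following experiment $n_k=\lceil2^{L-k}\kappa/\beta\rceil$ times.

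1. Run the level-$k$ sorter on a maximally mixed state, obtaining $J\in\mathcal I_k$.
2. Measure $\{P_I\}_{I\in\mathcal I_{k-1}}$, and keep the state if the outcome $I$ is the parent of $J$.

Let $E_J$ be the sorter's POVM element for $J$, which is a function of $U$. The unnormalized state kept with label $J$ is $\tau_J=P_IE_JP_I/d$. It lies in a known space of dimension $r_I$.

Let $\hat p_J$ be the fraction of trials kept with label $J$. Apply Proposition 3.4 to those copies to obtain $\hat\rho_J$, and put $\hat\tau_J=\hat p_J\hat\rho_J$.

We measure the error by the Bures metric on positive operators,
$$\mathfrak b(\tau,\tau')=\min_{G\text{ unitary}}\|\tau^{1/2}-G\tau'^{1/2}\|_2 .$$
On normalized states, $\mathfrak b^2$ is at most twice the infidelity. If $p_J=\mathrm{Tr}\,\tau_J$ vanishes, there is no error. Otherwise
$$\mathfrak b(\hat\tau_J,\tau_J)\le\sqrt{\hat p_J}\ \mathfrak b(\hat\rho_J,\tau_J/p_J)+\big|\sqrt{\hat p_J}-\sqrt{p_J}\big| .$$
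Conditioning on the number of copies shows that the first term has mean square at most $2r_I^2/n_k$. The second has mean square at most $\operatorname{Var}(\hat p_J)/p_J\le1/n_k$. By (7),
$$\mathbb E\sum_J\mathfrak b(\hat\tau_J,\tau_J)^2=O(\beta).\tag{8}$$

Next we compare $E_J$ with $\Pi_J'$. Suppose that, on a given eigenvector, the sorter agrees with the label with probability $q$. That eigenvector contributes $2-2\sqrt q\le2(1-q)$ to $\sum_J\|E_J^{1/2}-\Pi_J'\|_2^2$. Lemma 5.2 and the bound on the number of changed labels give
$$\mathbb E\ \frac1d\sum_J\|E_J^{1/2}-\Pi_J'\|_2^2=O(\beta).\tag{9}$$

**Splitting.** Call projectors $(P_J)_{J\in\mathcal I_k}$ *admissible* if they have ranks $r_J$ and split the projectors of level $k-1$. The algorithm chooses an admissible family maximizing $d^{-1/2}\sum_J\|\hat\tau_J^{1/2}P_J\|_1$.

Every admissible family satisfies $P_J\tau_JP_J=P_JE_JP_J/d$, and hence
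$$\|\tau_J^{1/2}P_J\|_1=d^{-1/2}\|E_J^{1/2}P_J\|_1 .$$
Also $\|AP_J\|_1\le\sqrt{r_J}\,\|A\|_2$ for every $A$. By Cauchy–Schwarz and $\sum_Jr_J=d$, the objective differs from $\frac1d\sum_J\|\Pi_J'P_J\|_1$ by at most
$$e_k=\Big(\sum_J\mathfrak b(\hat\tau_J,\tau_J)^2\Big)^{1/2}+\Big(\frac1d\sum_J\|E_J^{1/2}-\Pi_J'\|_2^2\Big)^{1/2},$$
simultaneously for all admissible families. By (8) and (9), $\mathbb E\,e_k=O(\sqrt\beta)$.

Let $a_k=\frac1d\sum_{J\in\mathcal I_k}\|\Pi_J'P_J\|_1$ for the chosen family. Lemma 5.3 supplies an admissible family for which this sum is at least $a_{k-1}$. Therefore $a_k\ge a_{k-1}-2e_k$. Since $a_0=1$, we obtain $\mathbb E\,a_L\ge1-O(L\sqrt\beta)$.

Applying $\sigma^2\ge2\sigma-1$ to the $r_J$ largest singular values of each $\Pi_J'P_J$ gives
$$\frac1d\sum_{J\in\mathcal I_L}\mathrm{Tr}(\Pi_J'P_J)\ge2a_L-1 .$$
Restoring the original labels loses $O(\beta)$ in expectation. For small $c_0$, the total loss is at most $\eta$.

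**Cost.** Each of the $L$ levels uses $O(\kappa M\beta^{-1}\log^2(1/\beta))$ queries in expectation. Since $d\le\kappa$, the same bound covers the rank estimation. The numbers of trials are fixed in advance, so these bounds do not use the assumption on pairs. ∎

### 5.2 Proofs of the Main Results

**Removing the control.** Prepare one maximally mixed reference system, and keep it for the entire run. Using controlled swaps, send each query to the target when the control qubit is $1$, and to the reference when it is $0$. If the reference is $u_j$, this implements controlled-$(e^{-i\theta_j}U)$ up to a global phase and leaves the reference unchanged.

The whole run is thus a mixture of runs on unitaries $e^{-i\theta_j}U$. Form factors, phase differences, eigenvectors and fidelities are unaffected by this rotation.

Aborting at $1/\eta$ times the bound on the expected cost gives a worst-case query bound, and loses at most $\eta$ in fidelity or quality. In the upper bounds below, $\eta$ is a sufficiently small constant multiple of $\varepsilon$.

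**From spectral data to a forecast.** For $V=\sum_ie^{i\phi_i}|v_i\rangle\langle v_i|$,
$$\operatorname{Re}\tfrac1d\mathrm{Tr}(V^{-s}U^s)=\sum_{i,j}\frac{|\langle v_i|u_j\rangle|^2}d\,\cos s(\theta_j-\phi_i).$$
The weights sum to one. If the pairs with $|\theta_j-\phi_i|\le\sqrt\eta/t$ have total weight $g$, then
$$\min_{1\le s\le t}\operatorname{Re}\tfrac1d\mathrm{Tr}(V^{-s}U^s)\ge2g-1-\eta.\tag{10}$$
To pass from (10) to a fidelity close to one, we use $|\omega|^2\ge2\operatorname{Re}\omega-1$.

*Proof of Theorem 2.* Expanding the traces gives a sum of Fejér kernels:
$$K_t(U)=\sum_{j,l}\frac{\sin^2\big(t(\theta_j-\theta_l)/2\big)}{t\,\sin^2\big((\theta_j-\theta_l)/2\big)} .$$
Every term is nonnegative, and those with $|\theta_j-\theta_l|\le\pi/t$ are at least $4t/\pi^2$. There are thus at most $3K/t$ such pairs.

Apply Proposition 5.1 with $\kappa=3K/t$, taking for $M$ the least power of two that is at least $2\pi t/\sqrt\eta$. Output $V=\sum_Ie^{i\phi_I}P_I$, where $\phi_I$ is the midpoint of $I$. Then $\mathbb E\,g\ge1-\eta$, and (10) gives the required fidelity. The query bound follows from $\kappa M=O_\varepsilon(K)$ and $L=O_\varepsilon(\log t)$. ∎

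**Lemma 5.4.** Given a basis of quality $p$, one can use $O_\eta(dt)$ controlled queries to find a unitary $V$ for which the left side of (10) has expectation at least $2p-1-3\eta$.

*Proof.* Run phase estimation once on each $v_i$, with accuracy $\sqrt\eta/t$ and failure probability $\eta$, and call the result $\phi_i$. It lies within $\sqrt\eta/t$ of $\theta_j$ with probability at least $(1-\eta)|\langle v_i|u_j\rangle|^2$. Hence $\mathbb E\,g\ge p-\eta$, and (10) applies. ∎

*Proof of Corollary 3.* For the upper bound, let $M$ be the least power of two that is at least $d/\eta$. By Proposition 3.1, the expected number of ordered pairs $j\ne l$ within distance $2\pi/M$ is at most $2d^2/M\le2\eta d$. Except with probability $2\eta$, Proposition 5.1 therefore applies with $\kappa=2d$. Its cost is $O_\varepsilon(d^2\log^3d\,(\log\log d)^2)$.

Choose an orthonormal basis $(v_i)$ in which each $v_i$ lies in the range of some $P_{I(i)}$. If the arc $I(i)$ contains exactly one eigenphase $\theta_j$, put $q_i=|\langle v_i|u_j\rangle|^2$. Otherwise put $q_i=0$.

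The sum $\sum_iq_i$ is at least $\sum_I\mathrm{Tr}(\Pi_IP_I)$ minus the number of eigenphases that share an arc with another. Thus $\mathbb E\,\frac1d\sum_iq_i\ge1-O(\eta)$. The quality is at least $\frac1d\sum_iq_i^2$, whose expectation is at least $1-O(\eta)$ by convexity.

For the lower bound, suppose that $T$ queries give expected quality at least $\frac34$. Apply Lemma 5.4 with $\eta=\frac1{12}$ and $t=\lfloor d^{1/3}\rfloor$. By Jensen's inequality, the resulting learner has $F_t\ge\frac1{16}$, and it makes $T+O(d^{4/3})$ queries. Theorem 4(a) then gives $T=\Omega(d^2\log d)$. ∎

*Proof of Theorem 1.* The lower bound was derived from Theorem 4 at the start of Section 4.

For the upper bound, first let $t\le d$. Proposition 3.1 gives $\mathbb E\,K_t(U)\le d^2+dt\le2d^2$. Apply Theorem 2 with error $\eta$ and $K=2d^2/\eta$. By Markov's inequality, its hypothesis fails with probability at most $\eta$.

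For $t>d$, use Corollary 3 to learn a basis of expected quality $1-\eta$, and then apply Lemma 5.4. The fidelity is $1-O(\eta)$ at every time $s\le t$. The number of queries is $O_\varepsilon\big(d^2\log^3d\,(\log\log d)^2+dt\big)$, which is within the stated bound. ∎
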